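# When Can Overlapping Blocks Be Learned from Reconstruction? Identifying Latent Interactions with Continuous Autoencoders

Claude

*Autonomous unpublished manuscript*

## Abstract

Identifiability results for additive decoders split the latent factors into disjoint blocks. Factors that interact, however, produce blocks that overlap and are not known in advance. We determine what reconstruction identifies when observations are a sum of nonlinear functions of overlapping blocks. Suppose that these functions are sufficiently expressive and that there are more observed than latent dimensions. For almost every such generator, an autoencoder with the correct code size can reconstruct exactly if and only if its blocks contain the true blocks after relabeling. The sparsest such autoencoder recovers the whole system of blocks. It also recovers each factor up to mixing with the factors that accompany it in every block, an ambiguity that cannot be removed. The encoder need only be continuous, and the factors may be statistically dependent.

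## 1 Introduction

Reconstruction can identify latent factors when the decoder has suitable structure. The main example is the additive decoder, which sums one nonlinear function per block of latents. Under a rank condition on second derivatives, it recovers the blocks up to permutation and within-block transformations (Lachapelle et al., 2023). That result takes the blocks to be known and disjoint, and its authors leave open whether they can be learned from data. Later work allows polynomial terms across blocks and unknown block sizes, but keeps the blocks disjoint (Brady et al., 2025; Matthes et al., 2026).

Many systems do not have disjoint blocks. A shadow depends on both an object and a light source, and a force depends on a pair of bodies. Such effects are commonly modeled by one function for each interacting group (Lou et al., 2013; Battaglia et al., 2016), so a factor belongs to several blocks. When the factors are latent, an encoder might remove an interaction or move it to other coordinates. Indeed, by Kolmogorov's superposition theorem, a continuous encoder with a large enough code can remove every interaction. We ask whether the interactions and the factors are identifiable when the code has the true latent dimension.

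Our starting point is an idea of Zaghw et al. (2026): to decide whether a change of representation respects blocks, transport hard interventions through it and examine their effect on complete block values. They use this to characterize the maps that preserve constructive causal abstractions. We turn it into a finite test. We transport a grid of interventions on the learned code to the true factors and count the distinct values that a true block takes.

Our contributions are:

1. **We show that overlapping blocks can be learned from reconstruction.** For almost every generator, the true system of blocks embeds in the block system of every exact autoencoder. It is therefore the unique sparsest one (Thm. 1(a), Cor. 1).
2. **We determine the remaining ambiguity of the factors.** Each factor is identified together with the intersection of the blocks containing it (Thm. 1(b)). Overlap thus helps: pairwise interactions on a graph of minimum degree two identify every factor, even if the graph is unknown (Cor. 2).
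3. **We prove both results for continuous encoders with one extra observed dimension.** The extra dimension is necessary (Prop. 1). The learned model need not be differentiable, so ReLU networks are covered.

## 2 Background

**Notation.** The true factors are $z\in Z\subseteq\mathbb R^d$, and the observation is $o=f(z)\in\mathbb R^m$. An encoder $g$ returns a code $x=g(o)\in\mathbb R^d$. For $S\subseteq[d]=\{1,\dots,d\}$, the subvector of $z$ indexed by $S$ is $z_S$. A *box* is a product of nonempty open intervals. Appx. A collects the terminology.

We first need to describe which coordinates a decoder lets interact.

**Definition 1 (Patterns and embeddings).** A *pattern* $\mathcal B$ is a family of nonempty subsets of $[d]$, called *blocks*, that cover $[d]$ and none of which contains another. A *face* is a subset of a block. A permutation $\sigma$ of $[d]$ *embeds* $\mathcal B$ in a pattern $\hat{\mathcal B}$ if $\sigma(B)$ is a face of $\hat{\mathcal B}$ for every $B\in\mathcal B$.

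The learner chooses a pattern and fits one branch per block.

**Definition 2 (Exact autoencoder).** An *exact autoencoder with pattern* $\hat{\mathcal B}$ consists of a continuous encoder $g:f(Z)\to\mathbb R^d$ and a decoder
$$G(x)=\sum_{\hat B\in\hat{\mathcal B}}G_{\hat B}(x_{\hat B})$$
such that $G(g(o))=o$ for all $o\in f(Z)$. The branches $G_{\hat B}$ are arbitrary functions into $\mathbb R^m$. We write $T:=g\circ f$ for the map from factors to codes.

For a continuous decoder, exactness follows from zero expected reconstruction error under any latent distribution that gives positive mass to every nonempty open subset of $Z$.

For disjoint blocks, Zaghw et al. (2026, Thm. 1) prove the following. Fix a bijection $T$ of the state space of a deterministic causal model, and a permutation $\sigma$ of its coordinates that respects their value sets. Then $T$ carries every constructive abstraction aligned with the blocks to one aligned with the permuted blocks if and only if $T=\sigma\circ D$, where $D$ acts bijectively within each block. Their argument conjugates hard interventions by $T$. We use finitely many such interventions at once.

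**Definition 3 (Intervention grid).** For nonempty $J\subseteq[d]$, a *$J$-grid of side $k$* is the set of $k^{|J|}$ codes obtained from one base code by the interventions $\mathrm{do}(x_J=t)$, where $t$ ranges over a product of $k$-element subsets of $\mathbb R$.

When $T$ is invertible, the transported interventions give a true block $B$ the values $(T^{-1}(x))_B$, with $x$ in the grid.

## 3 Identifying Overlapping Blocks

We show that no continuous change of latent coordinates removes an interaction of a generic generator, and we describe the changes that keep its interactions in place.

### 3.1 Setup

Linear generators can be rotated freely, so some nonlinearity is needed. We ask that each branch be able to interpolate finitely many points. Call a map $\psi$ *$N$-regular* if it sends any $N$ distinct points to linearly independent vectors.

**Assumption 1 (Generator).**

(i) $m\ge d+1$, and $\mathcal B$ is a pattern whose largest block has size $r$.

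(ii) The generator is
$$f_\theta(z)=\sum_{B\in\mathcal B}\bigl(f^0_B(z_B)+W_B\,\psi_B(z_B)\bigr),\qquad \theta=(W_B)_{B\in\mathcal B},$$
where $f_B^0:\mathbb R^B\to\mathbb R^m$ and $\psi_B:\mathbb R^B\to\mathbb R^{q_B}$ are fixed $C^1$ maps and $W_B\in\mathbb R^{m\times q_B}$.

(iii) Each $\psi_B$ is $N$-regular, where
$$k:=\Bigl\lfloor\frac{(r+1)m}{m-d}\Bigr\rfloor+1,\qquad N:=k^{r+1}.$$

The monomials of degree less than $N$ are $N$-regular by Lagrange interpolation. So is almost every layer of more than $N(|B|+1)$ tanh units (Appx. C). Since the $f_B^0$ are arbitrary, our results apply to any $C^1$ sum over blocks after an arbitrarily small random perturbation of its branches.

### 3.2 The Ambiguity Left by Reconstruction

Consider the blocks $\{1,2\}$ and $\{2,3\}$. The code $(z_1+z_2,z_2,z_3)$ is as good as $z$, because the first branch can undo the shear. After adding the block $\{1,3\}$, the same code makes the new branch depend on three coordinates. What matters is whether one factor accompanies another in every block.

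**Definition 4 (Closure).** The *closure* of a coordinate $i$ is $\mathrm{cl}(i):=\bigcap\{B\in\mathcal B:i\in B\}$. Closures in $\hat{\mathcal B}$ are written $\widehat{\mathrm{cl}}$.

A learner with oversized blocks can mix anything inside them. The next definition excludes this, while allowing the learner to have more blocks than the generator.

**Definition 5 (Tight pattern).** A pattern $\hat{\mathcal B}$ is *tight* if every embedding $\sigma$ of $\mathcal B$ in $\hat{\mathcal B}$ satisfies $\sigma(B)\in\hat{\mathcal B}$ for all $B\in\mathcal B$, and $\sigma(\mathrm{cl}(i))=\widehat{\mathrm{cl}}(\sigma(i))$ for all $i$.

**Theorem 1 (Identifiability of overlapping blocks).** *Under Assum. 1, the following holds for Lebesgue-almost every $\theta$. Let $Z$ be any nonempty connected open set on which $f=f_\theta$ is a homeomorphism onto its image, and let $\hat{\mathcal B}$ be any pattern.*

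*(a) An exact autoencoder with pattern $\hat{\mathcal B}$ exists if and only if $\mathcal B$ embeds in $\hat{\mathcal B}$.*

*(b) If $\hat{\mathcal B}$ is tight, then every exact autoencoder with this pattern has an embedding $\sigma$ with the following property. For every closure $S=\mathrm{cl}(i)$, the subvector $T_{\sigma(S)}(z)$ is, near every point of $Z$, an injective function of $z_S$ alone. If $Z$ is convex, it is a function of $z_S$ alone on all of $Z$.*

The proof is in Appx. B. On a grid that no learned block contains, the decoder has too few degrees of freedom to match a generic branch at distinct points. The transported interventions must therefore repeat values of every true block. This gives (a), and it gives the structure in (b) on a dense open set. The remaining work is to show that a merely continuous encoder cannot switch between permutations on the complement of that set.

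Two cases of tightness are especially useful. Both corollaries assume the setting of Thm. 1.

**Corollary 1 (Learning the blocks).** *Every exact autoencoder whose pattern has the fewest possible faces has pattern $\mathcal B$ up to relabeling, and it satisfies the conclusion of Thm. 1(b).*

**Corollary 2 (Knowing the order suffices).** *Suppose that all true blocks have size $r$ and that $\mathrm{cl}(i)=\{i\}$ for every $i$. Let $Z$ be convex. Then every exact autoencoder whose blocks have size at most $r$ satisfies $T_{\sigma(i)}(z)=D_i(z_i)$, for a permutation $\sigma$ and strictly monotone functions $D_i$.*

Neither the conclusion nor the dimension requirements can be dropped.

**Proposition 1 (Sharpness).** *Let $f$ be a continuous sum over the blocks of $\mathcal B$ that is a homeomorphism from $Z$ onto its image.*

*(i) For distinct $i,i'$ with $i'\in\mathrm{cl}(i)$, some exact autoencoder with pattern $\mathcal B$ has $T_i(z)=z_i+z_{i'}$.*

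*(ii) If $m=d$, there is an exact autoencoder whose blocks are singletons, whatever $\mathcal B$ is.*

*(iii) If $Z$ is bounded and the code may have $2d+1$ coordinates, the same is true for every $m$.*

**Implication for interventions on learned codes.** In Cor. 2, let $Z$ be a box. A hard intervention on one code coordinate then transports to a hard intervention on one true factor. Any two exact autoencoders differ by a permutation and coordinatewise bijections. After their value sets are identified, the theorem of Zaghw et al. (2026) shows that they support the same constructive abstractions.

## 4 Pairwise Interactions: A Worked Case

**Setting.** Let $\mathcal B$ be the edge set of a graph on $[d]$ with no isolated vertex, and let $m>4d$. Then $k=4$ and $N=64$, so 193 tanh units per edge suffice, whatever $d$ is. Let $Z$ be bounded and convex, and let $\sum_B f_B^0$ be linear and injective. Then $f_\theta$ is bi-Lipschitz on $Z$ for all small $\theta$. Thm. 1 applies for almost every choice of hidden weights and almost every such $\theta$.

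**Results.** A pairwise decoder built on a second graph reconstructs exactly if and only if that graph contains a copy of the true one. When the two graphs are isomorphic, each vertex of degree at least two is recovered up to a monotone map, and each leaf is recovered up to mixing with its neighbor. If there are no leaves, a decoder on the complete graph already recovers every factor.

**Interacting objects.** Now let each vertex be an object with $n$ coordinates, and let the blocks be the unions of adjacent objects. Suppose that the graph has minimum degree two and that Assum. 1 holds with $r=2n$. Give the learner one slot of size $n$ per object and a branch for every pair of slots.

This pattern is tight. An embedding sends blocks to blocks because their sizes agree. Each object is the intersection of two true blocks, so its image is a nonempty intersection of two distinct learned blocks, which is a slot. By Thm. 1(b), each slot encodes exactly one object, although the interactions are nonpolynomial and their graph is unknown.

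## 5 Related Works

**Structured decoders.** Brady et al. (2023) identify slots that affect disjoint pixels. Lachapelle et al. (2023) treat additive $C^2$ decoders on a known partition, under a condition that requires $m\ge d+\sum_B|B|(|B|+1)/2$. Brady et al. (2025) allow quadratic terms across blocks. Matthes et al. (2026) allow cross terms of any bounded degree and unknown block sizes, under separability and irreducibility conditions. They also give criteria based on Jacobian supports. All of these results concern disjoint blocks and differentiable models. Ours allows overlapping blocks and continuous encoders at $m=d+1$. Their conditions are explicit and ours is generic, so neither formally contains the other.

**Identifiability by intersection.** Intersections of supports govern identifiability under sparse Jacobians (Zheng et al., 2022) and in multi-view learning (Yao et al., 2024). Ambiguities shaped like our closures appear under mechanism sparsity (Lachapelle et al., 2024). Zhang et al. (2024) recover a latent Markov network from many distributions, using derivatives of log-densities. We borrow from this literature the step of extracting a permutation from a dependence pattern and then invoking minimality. We use only the support of one distribution, and every observed coordinate may depend on every factor.

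**Superpositions and product rigidity.** Counting arguments against smooth superpositions go back to Vitushkin (1954), while Kolmogorov (1957) showed that continuous superpositions are universal. Our Lem. 3 is a topological analogue of the canonical Ramsey theorem (Erdős and Rado, 1950). Kleiner et al. (2026) study whether a map whose differential splits almost everywhere must split globally, and show that this can fail for Lipschitz maps with scalar factors. Our proof excludes such switching using injectivity and a finiteness bound supplied by intervention grids.

## 6 Discussion

**Limitations.** We assume noiseless observations, exact reconstruction and a code of the true dimension. The guarantee is for almost every parameter and does not certify a particular generator. It does not cover true branches with tied weights. The interpolation requirement grows rapidly with $r$, and we give no efficient method for finding the sparsest pattern.

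**Future work.** It remains open what can be identified with codes of size between $d+1$ and $2d$, and how the guarantee degrades under approximate reconstruction.

**Conclusion.** For generic sums over overlapping blocks, reconstruction determines the blocks and determines each factor up to its closure. Interactions can therefore identify individual factors that disjoint blocks would leave mixed.

## References

Amir, T., Gortler, S., Avni, I., Ravina, R., and Dym, N. (2023). Neural injective functions for multisets, measures and graphs via a finite witness theorem. *NeurIPS*.

Battaglia, P., Pascanu, R., Lai, M., Rezende, D., and Kavukcuoglu, K. (2016). Interaction networks for learning about objects, relations and physics. *NeurIPS*.

Brady, J., Zimmermann, R., Sharma, Y., Schölkopf, B., von Kügelgen, J., and Brendel, W. (2023). Provably learning object-centric representations. *ICML*.

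Brady, J., von Kügelgen, J., Lachapelle, S., Buchholz, S., Kipf, T., and Brendel, W. (2025). Interaction asymmetry: A general principle for learning composable abstractions. *ICLR*.

Erdős, P. and Rado, R. (1950). A combinatorial theorem. *J. London Math. Soc.*, 25.

Kleiner, B., Müller, S., Székelyhidi, L., and Xie, X. (2026). Sobolev mappings of Euclidean space and product structure. arXiv:2603.05979.

Kolmogorov, A. N. (1957). On the representation of continuous functions of many variables by superposition of continuous functions of one variable and addition. *Dokl. Akad. Nauk SSSR*, 114.

Lachapelle, S., Mahajan, D., Mitliagkas, I., and Lacoste-Julien, S. (2023). Additive decoders for latent variables identification and Cartesian-product extrapolation. *NeurIPS*.

Lachapelle, S., et al. (2024). Nonparametric partial disentanglement via mechanism sparsity. arXiv:2401.04890.

Lou, Y., Caruana, R., Gehrke, J., and Hooker, G. (2013). Accurate intelligible models with pairwise interactions. *KDD*.

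Matthes, S., Han, Z., and Shen, H. (2026). Mechanistic independence: A principle for identifiable disentangled representations. *ICLR*.

Vitushkin, A. G. (1954). On Hilbert's thirteenth problem. *Dokl. Akad. Nauk SSSR*, 95.

Yao, D., et al. (2024). Multi-view causal representation learning with partial observability. *ICLR*.

Zaghw, K., Brendel, W., and Reizinger, P. (2026). When do learned blocks preserve causal meaning? Block identifiability and constructive causal abstractions. arXiv:2610.18155.

Zhang, K., Xie, S., Ng, I., and Zheng, Y. (2024). Causal representation learning from multiple distributions: A general setting. *ICML*.

Zheng, Y., Ng, I., and Zhang, K. (2022). On the identifiability of nonlinear ICA: Sparsity and beyond. *NeurIPS*.

# Supplementary Materials

## A Terminology

| Term | Notation | Meaning |
|---|---|---|
| Patterns | $\mathcal B$, $\hat{\mathcal B}$ | True and learned systems of blocks |
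| Change of representation | $T$, $v=T^{-1}$ | Factors to codes, and back |
| Code space | $X=T(Z)$ | Codes of the observations |
| Closure | $\mathrm{cl}(i)$ | Intersection of the blocks containing $i$ |
| Class | $C$, $\hat C$ | All coordinates with a given closure |
| Level of $i$ | $\lvert\mathrm{cl}(i)\rvert$ | Size of the closure |
| Dependence set | $\mathrm{Dep}_Q(S)$ | Code coordinates on which $v_S$ depends in the box $Q$ |

If $i'\in\mathrm{cl}(i)$, then $\mathrm{cl}(i')\subseteq\mathrm{cl}(i)$. Hence blocks and closures are unions of classes.

## B Proofs

We use Hall's marriage theorem, Baire's category theorem and invariance of domain. The last states that a continuous injection from an open subset of $\mathbb R^n$ into $\mathbb R^n$ is open. In particular, there is no such injection into a space of lower dimension.

For an exact autoencoder, $G\circ T=f$ is injective, so $T$ is a continuous injection. Hence $X=T(Z)$ is open and connected, $v=T^{-1}:X\to Z$ is a homeomorphism, and $G=f\circ v$ on $X$.

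### B.1 Transported grids repeat block values

**Lemma 1.** *For almost every $\theta$, the following holds for every $Z$ as in Thm. 1 and every exact autoencoder. If $B\in\mathcal B$, and $J$ is not a face of $\hat{\mathcal B}$, and $|J|\le r+1$, then $v_B$ is not injective on any $J$-grid of side $k$ in $X$.*

*Proof.* Fix $B$ and $s\in\{1,\dots,r+1\}$. Let $\mathcal A_s$ be the linear space of arrays $(a_\lambda)_{\lambda\in[k]^s}$ with entries in $\mathbb R^m$ that are sums of $s$ arrays, the $j$-th of which is constant along axis $j$. Then $\dim\mathcal A_s\le smk^{s-1}$.

Let $U$ be the open set of tuples $(z^\lambda)_{\lambda\in[k]^s}$ of points of $\mathbb R^d$ whose subvectors $z^\lambda_B$ are distinct. For $(z^\lambda)\in U$ and $a\in\mathcal A_s$, define
$$\Phi\bigl(\theta,(z^\lambda),a\bigr):=\bigl(f_\theta(z^\lambda)-a_\lambda\bigr)_{\lambda\in[k]^s}.$$
This map is $C^1$. Its derivative in $W_B$ is $\Delta\mapsto(\Delta\psi_B(z_B^\lambda))_\lambda$, which is onto because the $k^s\le N$ vectors $\psi_B(z^\lambda_B)$ are linearly independent. So $\Phi^{-1}(0)$ is empty or a $C^1$ manifold of dimension at most
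$$\dim\theta+dk^s+smk^{s-1}-mk^s<\dim\theta,$$
where we used $k(m-d)>(r+1)m$. Its projection to the parameter space is therefore null. Discard these null sets for all $B$ and $s$. They depend on neither $Z$ nor the autoencoder.

Now let $(x^\lambda)$ be a $J$-grid as in the statement, with $s=|J|$. Every learned block misses some coordinate of $J$, so its branch is constant along the corresponding axis. Thus $(f_\theta(v(x^\lambda)))_\lambda=(G(x^\lambda))_\lambda\in\mathcal A_s$. If the values $v_B(x^\lambda)$ were distinct, $\theta$ would lie in a discarded set. ∎

Fix such a $\theta$ from now on.

### B.2 Identifiability of the pattern

**Lemma 2.** *Suppose that $v_S(x)=h(x_{\hat S})$ on a box $Q\subseteq X$, where $|S|=|\hat S|$. Then $h$ is locally injective, and near each point of $v(Q)$ the subvector $T_{\hat S}(z)$ is an injective function of $z_S$ alone.*

*Proof.* The case $S=[d]$ is immediate. Otherwise, take a box $Q'\subseteq v(Q)$ around the given point, and a nonempty slice $\Sigma=\{z\in Q':z_S=c\}$. For each $\xi\in h^{-1}(c)$, the set $v(\{x\in Q:x_{\hat S}=\xi\})$ is open in the plane $\{z_S=c\}$, by invariance of domain. These sets are disjoint and cover the connected set $\Sigma$, so one of them contains $\Sigma$.

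Hence $T_{\hat S}(z)=h'(z_S)$ on $Q'$ for some function $h'$. We have $h(h'(z_S))=z_S$ on $Q'$ and $h'(h(x_{\hat S}))=x_{\hat S}$ on the open set $T(Q')$. This proves both claims. ∎

For a box $Q\subseteq X$, let $\mathrm{Dep}_Q(i)$ be the set of $j$ such that $v_i$ is nonconstant on some segment of $Q$ in direction $j$. Put $\mathrm{Dep}_Q(S):=\bigcup_{i\in S}\mathrm{Dep}_Q(i)$. On $Q$, the map $v_S$ is a function of these coordinates alone.

Call $Q$ *stable* if all of its sub-boxes have the same dependence sets as $Q$. Every box contains a stable box, namely a sub-box that minimizes $\sum_i|\mathrm{Dep}(i)|$. So the union $\Omega$ of the stable boxes is open and dense in $X$.

**Lemma 3.** *If $Q$ is stable and $\emptyset\ne J\subseteq\mathrm{Dep}_Q(B)$, then $v_B$ is injective on some $J$-grid of side $k$ in $Q$.*

*Proof.* Choose values $t_{j,1},\dots,t_{j,k}$ for each $j\in J$, and one value for each other coordinate. These parameters range over a box and define points $x^\lambda\in Q$, for $\lambda\in[k]^J$.

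For $\lambda\ne\mu$, the parameters with $v_B(x^\lambda)=v_B(x^\mu)$ form a closed set. Suppose that it contains a box, and choose $j$ with $\lambda_j\ne\mu_j$. The parameter $t_{j,\lambda_j}$ does not enter $x^\mu$, so on that box it does not affect $v_B(x^\lambda)$. Meanwhile $x^\lambda$ ranges over a sub-box of $Q$. Thus $v_B$ is independent of $x_j$ on a sub-box, contradicting stability.

Each of these finitely many closed sets is therefore nowhere dense. Any parameter outside their union gives the required grid. ∎

Lems. 1 and 3 together show that, on a stable box $Q$,
$$\text{every subset of }\mathrm{Dep}_Q(B)\text{ of size at most }r+1\text{ is a face of }\hat{\mathcal B}.\tag{1}$$

*Proof of Thm. 1(a).* If $\sigma$ embeds $\mathcal B$ in $\hat{\mathcal B}$, encode by $f^{-1}$ followed by $\sigma$. Assign each true branch to a learned block containing its image. This gives an exact autoencoder.

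Conversely, take an exact autoencoder, a stable box $Q$ and a set $S\subseteq[d]$. Fix the coordinates in $\mathrm{Dep}_Q(S)$ and vary the others. Then $v_S$ is constant, so the other $d-|S|$ coordinates of $v$ are injective on a box of dimension $d-|\mathrm{Dep}_Q(S)|$. Hence $|\mathrm{Dep}_Q(S)|\ge|S|$.

Hall's theorem gives a permutation $\sigma$ with $\sigma(i)\in\mathrm{Dep}_Q(i)$ for all $i$. For each $B\in\mathcal B$, the set $\sigma(B)$ lies in $\mathrm{Dep}_Q(B)$ and has size at most $r$. By (1), it is a face. ∎

### B.3 Identifiability of the factors

*Proof of Thm. 1(b).*

*Step 1: the structure on $\Omega$.* Let $Q$ be stable, with the embedding $\sigma$ just constructed. By tightness, $\sigma(B)$ is a learned block. Adding a coordinate to it gives a non-face of size at most $r+1$, so (1) forces $\mathrm{Dep}_Q(B)=\sigma(B)$. Intersecting over the blocks that contain $i$ gives
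$$\sigma(i)\in\mathrm{Dep}_Q(i)\subseteq\sigma(\mathrm{cl}(i))=\widehat{\mathrm{cl}}(\sigma(i)).\tag{2}$$
Tightness also implies that $\sigma$ preserves levels and maps classes to classes.

Overlapping stable boxes have the same dependence sets. If their permutations are $\sigma$ and $\sigma'$, then (2) puts each of $\sigma(i),\sigma'(i)$ in the closure of the other, so they lie in the same class. Each point of $\Omega$ therefore has a well-defined bijection between true and learned classes. We call it the *type* of the point. The type is locally constant on $\Omega$, and it determines the sets $\sigma(B)$ and $\widehat{\mathrm{cl}}(\sigma(i))$. We must show that it is constant.

*Step 2: finitely many values along a segment.* We claim that on any segment in direction $j$, each $v_i$ takes at most $R:=k|\mathcal B||\hat{\mathcal B}|$ values at those points of $\Omega$ where $j\notin\widehat{\mathrm{cl}}(\sigma(i))$.

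At such a point, the equality in (2) gives a block $B\ni i$ with $j\notin\sigma(B)$. So fix $B$ and $\hat B\not\ni j$. Suppose that $v_B$ takes $k$ distinct values at points of the segment where $\sigma(B)=\hat B$. These points share the same subvector $x_{\hat B}=\xi$. Near the $l$-th point, $v_B=h_l(x_{\hat B})$.

On a small common neighborhood of $\xi$, the maps $h_l$ are injective by Lem. 2, and they have disjoint images by continuity. Take a product of $k$-element sets in this neighborhood and combine it with the $k$ positions on the segment. This is a $(\hat B\cup\{j\})$-grid on which $v_B$ is injective, contradicting Lem. 1. Summing over the pairs $(B,\hat B)$ proves the claim.

*Step 3: independence extends from $\Omega$ to boxes.* Let $Q\subseteq X$ be any box, and suppose that $j\notin\widehat{\mathrm{cl}}(\sigma(i))$ throughout $\Omega\cap Q$. We claim that $v_i$ is independent of $x_j$ on $Q$.

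Call a full segment of $Q$ in direction $j$ *typical* if $\Omega$ is dense in it. For each rational subinterval of the $j$-th side of $Q$, the segments that meet $\Omega$ over that subinterval form a dense open set. By Baire's theorem, typical segments are dense.

On a typical segment, Step 2 and continuity show that $v_i$ has finitely many values, so it is constant. Continuity extends this to all segments.

*Step 4: reduction to one level.* Let $P_n$ and $\hat P_n$ be the true and learned coordinates of level at most $n$. For $i\in P_n$, we have $\widehat{\mathrm{cl}}(\sigma(i))\subseteq\hat P_n$ throughout $\Omega$. By Step 3, $v_{P_n}$ is a function $u_n$ of $x_{\hat P_n}$ on every box. By Lem. 2, every point of $X$ lies in a box $Q$ on whose projections all the $u_n$ are injective. Fix such a $Q$.

Fix a learned class $\hat C$ of level $n$. Write $u=u_n$, defined on the projection $Q^*$ of $Q$ to $\hat P_n$. If $i\in P_n$ and $\widehat{\mathrm{cl}}(\sigma(i))$ meets $\hat C$, then comparing levels gives $\sigma(i)\in\hat C$. Hence (2) implies that, near the projection of any point of $\Omega\cap Q$,
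$$\text{changing }x_{\hat C}\text{ changes only }u_C,\quad\text{where }C=\sigma^{-1}(\hat C).\tag{3}$$

As in Step 3, Baire's theorem lets us fix the coordinates outside $\hat P_n$ so that $\Omega$ is dense in the resulting slice of $Q$. Identify this slice with $Q^*$, and call its points in $\Omega$ *good*.

For a true class $C$ of level $n$, a *$C$-plane* is a subset of $\mathbb R^{P_n}$ obtained by fixing all coordinates outside $C$. Distinct classes are disjoint, so two distinct planes share at most one point. Attach to each good point the $\sigma^{-1}(\hat C)$-plane through its image under $u$.

Choose $j\in\hat C$, and write the points of $Q^*$ as $(t,y)$ with $t=x_j$. If there are no $y$-coordinates, $\sigma^{-1}(\hat C)$ is the only true class in $P_n$, and this class needs no further argument. Otherwise, let $\gamma_y(t):=u(t,y)$, an injective arc. Let $\mathcal P(y)$ be the set of planes attached to its good points. Step 2 gives $|\mathcal P(y)|\le dR^d$. If good points are dense in the segment over $y$, then $\gamma_y\subseteq\bigcup\mathcal P(y)$, and such $y$ are dense. It follows that
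$$\text{every arc }\gamma_y\text{ lies in finitely many planes of dimension }|\hat C|.\tag{4}$$

To see this, approximate $y$ by points $y_\mu$ of that dense set, and list $dR^d$ planes covering each $\gamma_{y_\mu}$, allowing repetitions. Pass to a subsequence along which each list entry has a fixed class and its fixed coordinates converge in $[-\infty,\infty]$. For each $t$, one entry contains $\gamma_{y_\mu}(t)$ infinitely often. The limit of that entry is finite and contains $\gamma_y(t)$.

*Step 5: a dense set of arcs lie in a single plane.* In any nonempty open set of $y$'s, choose a point that maximizes $\rho:=|\mathcal P(y)|\ge1$. Choose good positions $t_1,\dots,t_\rho$ on its segment whose planes are distinct. For $y$ in a small box $O$ around this point, each $(t_\nu,y)$ remains in one stable box, with permutation $\sigma_\nu$. Its plane is
$$\Pi_\nu(y)=\{z:\ z_i=\alpha_{\nu,i}(y)\text{ for }i\notin C_\nu\},\qquad \alpha_{\nu,i}(y):=u_i(t_\nu,y),$$
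where $C_\nu=\sigma_\nu^{-1}(\hat C)$.

For small $O$ these planes remain distinct, so by maximality they exhaust $\mathcal P(y)$. By density and continuity, $\gamma_y\subseteq\bigcup_\nu\Pi_\nu(y)$ for every $y\in O$. Passing to a sub-box, we may also assume that each equation $\alpha_{\nu,i}=\alpha_{\nu',i}$ holds either everywhere or nowhere on $O$.

Suppose that $\rho\ge2$, and let $y\in O$. By (3), the arc $\gamma_y$ contains a nontrivial subarc of each $\Pi_\nu(y)$. Only finitely many points lie in two of these planes. The arc visits each such point at most once, and between visits it stays in one plane by connectedness. It therefore has a *corner*, where it passes from one plane to another. We derive a contradiction in two cases.

*Case $|\hat C|\ge2$.* Vary one coordinate of $y$ that belongs to $\hat C$. By (3), the planes do not move. This produces infinitely many disjoint arcs, each with a corner in the same finite set, which is impossible.

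*Case $|\hat C|=1$.* The planes are now axis-parallel lines. Fix $y_0\in O$ and a corner $p=u(t_0,y_0)$. Relabel so that the arc arrives along $\Pi_1(y_0)$, in coordinate direction $a$, and leaves along $\Pi_2(y_0)$, in direction $b\ne a$.

Put $j':=\sigma_1(b)$. Then $j'\ne j$, and $\{j'\}$ is a learned class of level $n$. Apply (3) to this class and use the injectivity of $u$. For each $\nu$, exactly one function $\alpha_{\nu,i}$ changes when $y_{j'}$ alone varies, namely the one with $i=\sigma_\nu^{-1}(j')$. For $\nu=1$ it is $\alpha_{1,b}$.

For $c\notin\{a,b\}$, we have $\alpha_{1,c}(y_0)=p_c=\alpha_{2,c}(y_0)$, so $\alpha_{1,c}=\alpha_{2,c}$ on $O$. These functions do not change with $y_{j'}$. Hence the function that changes for $\nu=2$ is $\alpha_{2,a}$.

No third line $\Pi_\nu(y_0)$ passes through $p$. Its direction would differ from $a$ and $b$, giving $\alpha_{\nu,b}=\alpha_{1,b}$ and $\alpha_{\nu,a}=\alpha_{2,a}$ on $O$. Two of its functions would then change with $y_{j'}$.

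Consequently $u(t,y)\in\Pi_1(y)\cup\Pi_2(y)$ near $(t_0,y_0)$. If we vary only $t$ and $s:=y_{j'}$, every $u_c$ with $c\notin\{a,b\}$ stays equal to $p_c$. Thus
$$w(t,s):=(u_a-p_a,\ u_b-p_b)$$
is a continuous injection from a small open rectangle around $(t_0,s_0)$ into $\mathbb R^2$, with $w(t_0,s_0)=0$. It is a homeomorphism onto an open set.

After reflecting the axes, the image of the row $s=s_0$ consists of initial segments of the two nonnegative half-axes. Choose an open square $K$ centered at $0$ that lies in the image of $w$, and so small that the row covers both nonnegative half-axes within $K$. The set $K':=K\setminus[0,\infty)^2$ is connected and misses the row. So $s-s_0$ has constant sign on $w^{-1}(K')$.

Now apply (4) in direction $j'$. The image of the column $t=t_0$ lies in finitely many axis-parallel lines. For $s\ne s_0$ close to $s_0$, the point $w(t_0,s)$ therefore lies in $K$ and on one of the two axes. It is not on the row, so it lies in $K'$. This holds for both signs of $s-s_0$, a contradiction.

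Hence $\rho=1$, which completes Step 5.

*Step 6: assembling the permutation.* For each true class $C$ of level $n$, let $Y_C$ be the set of $y$ whose arc lies in a single $C$-plane. These sets are closed, and they are disjoint because the arcs are injective. Their union is dense by Step 5, so it is the whole box of $y$'s. By connectedness, a single $Y_C$ is the whole box.

Comparing with (3) gives $\sigma^{-1}(\hat C)=C$ at every point of $\Omega\cap Q$. Since $\hat C$ was arbitrary, the type is constant on $\Omega\cap Q$. Overlapping boxes share points of $\Omega$, and $X$ is connected, so the type is constant on $\Omega$.

Fix an embedding $\sigma$ of this type, and let $S=\mathrm{cl}(i)$. By Step 3, $v_S$ depends only on $x_{\sigma(S)}$ on every box of $X$. Lem. 2 gives the local claim. If $Z$ is convex, then $T_{\sigma(S)}$ is locally constant on each convex slice $\{z\in Z:z_S=c\}$, and hence constant there. ∎

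### B.4 Corollaries and sharpness

*Proof of Cor. 1.* By Thm. 1(a), the pattern $\mathcal B$ admits an exact autoencoder, and it embeds in every pattern that does. An embedding is injective on faces. If $\hat{\mathcal B}$ has the fewest possible faces, every embedding is therefore a bijection on faces. It maps $\mathcal B$ onto $\hat{\mathcal B}$ and closures onto closures, so $\hat{\mathcal B}$ is tight. ∎

*Proof of Cor. 2.* An embedding sends each true block to a face of size $r$, which must be a learned block. Hence $\widehat{\mathrm{cl}}(\sigma(i))\subseteq\bigcap_{B\ni i}\sigma(B)=\{\sigma(i)\}$, so the pattern is tight. By Thm. 1(b), $T_{\sigma(i)}$ is a continuous, locally injective function of $z_i$ on an interval. It is therefore strictly monotone. ∎

*Proof of Prop. 1.* (i) Let $T$ add $z_{i'}$ to $z_i$ and fix the other coordinates, and set $g=T\circ f^{-1}$. Every block containing $i$ contains $i'$. So each $z_B$ is a function of $T_B(z)$, and each true branch can be written as a learned branch on the same block.

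(ii) Take $g$ and $G$ to be the identity, which is a sum over singletons.

(iii) Choose a compact cube containing $Z$. Kolmogorov (1957) gives continuous real functions $h_1,\dots,h_{2d+1}$ on the cube such that every continuous real function on it has the form $\sum_qG_q\circ h_q$, with $G_q$ continuous and univariate. Apply this to each coordinate of $f$, and encode by $(h_1,\dots,h_{2d+1})\circ f^{-1}$. ∎

## C Neural Features Satisfy the Interpolation Assumption

The following is a finite-witness argument of the kind developed by Amir et al. (2023). We include a proof for completeness.

**Lemma 4.** *Let $\varphi:\mathbb R\to\mathbb R$ be real analytic and not a polynomial, and let $q>N(n+1)$. For almost every $(w_1,\dots,w_q)\in(\mathbb R^{n+1})^q$, the map $\psi(u)=(\varphi(w_l\cdot(u,1)))_{l\le q}$ is $N$-regular on $\mathbb R^n$.*

*Proof.* Let $\xi=(u_1,\dots,u_N,\lambda)$ range over tuples of distinct points of $\mathbb R^n$ and nonzero $\lambda\in\mathbb R^N$. These tuples form an open subset of $\mathbb R^{N(n+1)}$. Put $F(\xi,w):=\sum_i\lambda_i\varphi(w\cdot(u_i,1))$. Regularity fails exactly when some $\xi$ satisfies $F(\xi,w_l)=0$ for all $l$.

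The analytic function $F(\xi,\cdot)$ is not identically zero. To see this, choose $e$ with the numbers $e\cdot u_i$ distinct, and choose $c$ with $\varphi^{(j)}(c)\ne0$ for all $j<N$. The $j$-th derivative of $t\mapsto F(\xi,(te,c))$ at $0$ is $\varphi^{(j)}(c)\sum_i\lambda_i(e\cdot u_i)^j$. By the Vandermonde determinant, these derivatives do not all vanish.

At each zero of $F(\xi,\cdot)$, some derivative $\partial_w^\beta F$ therefore vanishes while its gradient in $w$ does not. For fixed multi-indices $\beta_1,\dots,\beta_q$, imposing these conditions at $w_1,\dots,w_q$ defines a submanifold of codimension $q$ in the space of $(\xi,w_1,\dots,w_q)$. Since $q>\dim\xi$, its projection to the weights is null. The union over all multi-indices is countable and contains every choice of weights for which regularity fails. ∎
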